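# Instance-Dependent Complementary Multi-Label Learning with Smooth Nonparametric Propensities: Identification and Minimax Rates for ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary multi-label learning (CMLL), annotators mark irrelevant labels with propensities that may depend on the instance. Each label reveals only the product of its propensity and its irrelevance probability. Recent work separates the two by making both logistic in a frozen representation. We show that, for ReLU classifiers, smoothness of the propensity can replace its parametric model. Suppose the posterior is a sigmoid of an unknown ReLU network whose creases (region boundaries) meet inside the domain. Then it is identified against all positive continuously differentiable propensities, without anchor points, class priors or an orientation assumption. Five derivatives suffice for every non-affine network, and four do not. For β-Hölder propensities with β > 1, and an instance density that is known or equally smooth, networks with meeting creases are learned at the rate $(\log n/n)^{(\beta-1)/(2\beta+1)}$. This rate is minimax optimal, including the logarithm, and its exponent does not depend on the input dimension. The constants depend on the dimension and the network, and the estimator is not computationally efficient.

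## 1 Introduction

Full multi-label annotation is expensive, and ruling out a label is often easier than listing all relevant ones. CMLL learns from such exclusions. Most consistent methods assume that they are made uniformly or at label-specific constant rates (Gao et al., 2023; 2025; Wang et al., 2026). Wang et al. (2026) leave instance-dependent selection as an open direction.

The difficulty is identification. A label with posterior $\eta(x)$ and propensity $e(x)$ is marked with probability $q(x)=(1-\eta(x))e(x)$, and this product has many factorizations. ID-CMLL (Anonymous, 2027) selects one by assuming that both factors are logistic in a frozen representation. It also assumes that the learned representation converges, and it uses a dominance condition to decide which factor is which. Annotator behavior is seldom known well enough to be parametrized, so it is natural to ask whether the classifier can be learned without such a model.

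In this paper, we show that it can when the annotator is smooth and the classifier is a ReLU network. Write $1-\eta=\sigma(f)$, with $\sigma$ the sigmoid. If the normal derivative of $f$ jumps by $k$ across a crease, then

$$\text{the normal derivative of }\log q\text{ jumps by }k\,\eta(x), \tag{1}$$

whatever the smooth propensity is. Each crease thus exposes the posterior up to a constant, and creases that meet determine the whole network. Our contributions are as follows.

- We prove identification against all positive $C^1$ propensities when creases meet, even with an unknown analytic, strictly log-concave link. For the logistic link, we show that $C^5$ is the exact integer smoothness needed to cover all non-affine networks.
- We construct an estimator whose error does not involve the metric entropy of the propensity class. With the logistic link, meeting creases, and a known or smooth instance density, it attains a dimension-free exponent without knowing the architecture.
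- We prove a matching lower bound around every such network.

Table 1: Assumptions and guarantees. The last two models are not nested, since a propensity head on a shared ReLU backbone generally has creases.

| Work | Propensity | Classifier | Further requirement | Guarantee |
|---|---|---|---|---|
| Wang et al. (2026) | constant | general | class priors | error bound |
| Furmańczyk et al. (2023) | linear logistic | linear logistic | norm ordering | consistency |
| ID-CMLL | logistic head | logistic head | converging backbone, dominance | consistency |
| This paper | nonparametric, smooth | ReLU network with meeting creases | known or smooth density (for the rate) | minimax rate |

## 2 Methodology

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$, with interior $\Omega$, and let instances have a positive density $p$. Each instance has hidden labels $y\in\{0,1\}^K$ and observed complementary labels $\bar y\in\{0,1\}^K$, where $\bar y_j=1$ implies $y_j=0$. Put $\eta_j(x)=P(y_j=1\mid x)$ and $e_j(x)=P(\bar y_j=1\mid x,y_j=0)$. Then

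$$q_j(x)=P(\bar y_j=1\mid x)=(1-\eta_j(x))\,e_j(x).$$

We observe $n\ge2$ independent copies of $(x,\bar y)$. The risk $\mathcal R$ is the supervised binary cross-entropy summed over labels. Our arguments are label-wise and allow any dependence between labels, so we drop the index $j$. The norm $\|\cdot\|_2$ refers to Lebesgue measure on $\mathcal X$.

Let $\mathcal F_m$ be the feedforward ReLU networks with at most $m$ hidden units, an affine output, and parameters in $[-m,m]$. Any depth and any skip connections are allowed. These functions are uniformly bounded and Lipschitz on $\mathcal X$. Each is affine on at most $2^m$ convex polyhedra that cover the space. A *network* is a member of some $\mathcal F_m$.

**Assumption 2.1 (ReLU Posterior).** There is a network $f$ with $1-\eta=\sigma(f)$.

### 2.2 Identification under Smooth Selection

**Definition 2.2 (Degenerate Network).** A network is *degenerate* if on $\Omega$ it equals $\ell+\sum_i k_i\max(\nu_i,0)$, where $\ell$ and the $\nu_i$ are affine and no two of the hyperplanes $\{\nu_i=0\}$ meet in $\Omega$. Otherwise it is *non-degenerate*, and we say that its creases meet.

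A network is non-degenerate as soon as two creases cross, or one crease bends, in $\Omega$. This requires $d\ge2$.

For identification, the sigmoid may be replaced by an unknown link. Call $F:\mathbb R\to(0,1)$ *admissible* if it is real-analytic, $F(+\infty)=1$, and $(\log F)'$ is positive and strictly decreasing. The logistic and probit links are admissible.

**Theorem 2.3 (Identification with an Unknown Link).** *Let $f,g$ be networks with $f$ non-degenerate. Let $F,\tilde F$ be admissible, and let $e,\tilde e\in C^1(\Omega)$ be positive. If $F(f)\,e=\tilde F(g)\,\tilde e$ on $\Omega$, then on $\Omega$*

$$F(f)=\tilde F(g),\qquad e=\tilde e,\qquad g=af+b\ \text{ for some }a>0,\ b\in\mathbb R.$$

Products of admissible links are admissible. So if the annotator also responds to the score, through $e=F_1(f)\,w$ with $F_1$ admissible and $w\in C^1$, the ranking of instances by $f$ remains identified.

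**Theorem 2.4 (Smoothness Thresholds).** *Consider the equation $\sigma(f)e=\sigma(g)\tilde e$ on $\Omega$, for networks $f,g$ and positive propensities $e,\tilde e$.*

*(a) If $f$ is not affine on $\Omega$ and $e,\tilde e\in C^5$, then $g=f$.*

*(b) For some non-affine $f$, there is a solution with $g\ne f$ and $e,\tilde e\in C^4$.*

*(c) For every $f$, there is a solution with $g\neq f$ and Lipschitz propensities. If $f$ is affine, they can be taken $C^\infty$.*

### 2.3 A Propensity-Free Learning Objective

Fix $\beta>1$ and $R\ge1$. The Hölder norm $\|w\|_{C^\beta}$ bounds all derivatives of order at most $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Define

$$\mathcal W=\{w:\ w\ge1/R,\ \|w\|_{C^\beta}\le R\}.$$

This set is convex and compact in $L^2$.

**Assumption 2.5 (Smooth Selection).** For a known function $p_0$, we have $1/R\le p,p_0\le R$ and $pe/p_0\in\mathcal W$.

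If $p$ is known, take $p_0=p$, so that only $e$ must be smooth. If $p$ is unknown but also β-Hölder, take $p_0=1$.

The function $u^*=pq/p_0$ minimizes the expectation of the loss

$$L_n(u)=\tfrac12\|u\|_2^2-\frac1n\sum_{i=1}^n\frac{\bar y_i\,u(x_i)}{p_0(x_i)}.$$

The usual analysis of minimizing $L_n$ over networks and propensities jointly pays for the entropy of $\mathcal W$. We instead compare networks in pairs, giving them the propensities that make them hardest to distinguish.

For a network $g$, let $\mathcal K_g=\{\sigma(g)w:w\in\mathcal W\}$. For each unordered pair $\{g,g'\}$, fix $u\in\mathcal K_g$ and $u'\in\mathcal K_{g'}$ at minimal $L^2$ distance, and put

$$\Delta(g,g')=\|u-u'\|_2,\qquad T(g,g')=L_n(u')-L_n(u)=-T(g',g).$$

The functions $u,u'$ do not depend on the sample.

Networks are Lipschitz in their parameters. Hence $\mathcal F_m$ contains a $1/n$-net $\mathcal N_m$ in the supremum norm with $|\mathcal N_m|\le n^{a_m}$, where the integer $a_m\ge m$ depends only on $m$ and $d$. The candidates are the members of the disjoint union of these nets. For $g\in\mathcal N_m$, set $\operatorname{pen}(g)=30R^3a_m\log n/n$. The estimator is

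$$\hat f\in\arg\min_g\Big\{\operatorname{pen}(g)+\max_{g'}\big[T(g',g)-\operatorname{pen}(g')\big]\Big\},\qquad \hat\eta=1-\sigma(\hat f). \tag{2}$$

Both extrema are attained, because $T$ is bounded and the penalty tends to infinity with $m$.

### 2.4 Theoretical Guarantees

Uniform bounds need a quantitative form of non-degeneracy.

**Definition 2.6 (Wedge).** A network $f$ has an *$r$-wedge* if there are affine functions $f_0,\nu_1,\nu_2$ with $|\nabla\nu_i|=1$, and a convex set $Q\subset\mathcal X\cap\{\nu_1\le0,\nu_2\le0\}$, with the following properties.

1. $f=f_0$ on $Q$, and $|\nabla f_0|\ge r$.
2. The angle between the hyperplanes $H_i=\{\nu_i=0\}$ has sine at least $r$.
3. For $i=1,2$, there is a closed ball $B_i\subset\mathcal X$ of radius $r$, centered on $H_i$, with $B_i\cap\{\nu_i\le0\}\subset Q$. On $B_i$ we have $f=f_0+k_i\max(\nu_i,0)$ with $|k_i|\ge r$.

**Lemma 2.7 (Existence of a Wedge).** *Every non-degenerate network has an $r$-wedge for some $r>0$.*

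From now on, write

$$\psi=\log\sigma,\qquad\theta=\frac{\beta-1}{2\beta+1},\qquad\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\theta}.$$

**Theorem 2.8 (Stability).** *Let $f,g\in\mathcal F_m$, where $f$ has an $r$-wedge, and let $\|s\|_{C^\beta}\le R'$. Then*

$$\|f-g\|_2\le C\,\|\psi(f)-\psi(g)-s\|_2^{2\theta},\qquad C=C(d,\beta,R',m,r).$$

Thus any network of bounded size that fits $q$ well, together with some smooth propensity, is close to the true network.

**Theorem 2.9 (Estimation Error Bound).** *Suppose Assumptions 2.1 and 2.5 hold and $f\in\mathcal F_m$ has an $r$-wedge. With probability at least $1-1/n$, the estimator (2) satisfies*

$$\|\hat\eta-\eta\|_2\le\|\hat f-f\|_2\le C\varepsilon_n,\qquad C=C(d,\beta,R,m,r).$$

*If all labels satisfy these conditions, then $\mathcal R(\hat\eta)-\mathcal R(\eta)\le CK\varepsilon_n^2$ with probability at least $1-K/n$.*

The estimator uses neither $m$ nor $r$. When $d>3\beta/(\beta-1)$, it converges faster than the optimal rate $n^{-\beta/(2\beta+d)}$ for estimating a β-Hölder function such as the propensity itself (Stone, 1982).

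**Theorem 2.10 (Matching Lower Bound).** *Let $f$ be any non-degenerate network and let $1/R\le p=p_0\le R$. Let $e$ satisfy $\|e\|_{C^\beta}<R$ and $1/R<\min e\le\max e<1$. There are $m,r,c>0$ such that the following holds for all large $n$. For every estimator $\hat\eta$, there are a network $g\in\mathcal F_m$ with an $r$-wedge and $\|g-f\|_\infty\le\varepsilon_n$, and a propensity $\tilde e\in\mathcal W$, such that*

$$P_{g,\tilde e}\big(\|\hat\eta-(1-\sigma(g))\|_2\ge c\,\varepsilon_n\big)\ge1/3.$$

By Pinsker's inequality, the excess risk on this event is at least of order $\varepsilon_n^2$. The last result relaxes the assumptions of Theorem 2.9 in two ways.

**Corollary 2.11 (Misspecification and Partial Smoothness).**

*(a) Assume only $1/R\le p,p_0\le R$, and restrict the candidates in (2) to $\mathcal N_m$. For any $f\in\mathcal F_m$ with an $r$-wedge, let $\zeta=\min_{w\in\mathcal W}\|u^*-\sigma(f)w\|_2$. Then $\|\hat f-f\|_2\le C(\log n/n+\zeta^2)^\theta$ with probability at least $1-1/n$.*

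*(b) Write $x=(x',x'')$ with $x'\in[0,1]^2$. Replace $\mathcal W$, in Assumption 2.5 and in (2), by the measurable functions $w$ such that $w(\cdot,x'')$ lies in the planar class $\mathcal W$ for almost every $x''$. If almost every slice $f(\cdot,x'')$ has an $r$-wedge, the conclusions of Theorem 2.9 hold.*

In (b), the annotator may be discontinuous in all but two known features.

## 3 Conclusion

This paper showed that meeting creases identify a ReLU classifier under any smooth instance-dependent selection mechanism. It also determined the minimax rate when the instance density is known or smooth. The results rely on a structural difference between posterior and propensity, and Theorem 2.4(c) shows that identification fails when the propensity may have arbitrary creases. The work is theoretical and reports no experiments. An efficient algorithm, the dependence of the constants on network size, and the optimal rate under a rough unknown density remain open.

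## References

Anonymous. Instance-dependent complementary multi-label learning. Under review at ICLR, 2027.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

J. Bekker, P. Robberechts, and J. Davis. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 42, 2006.

D. Card, D. Lee, Z. Pei, and A. Weber. Inference on causal effects in a generalized regression kink design. *Econometrica*, 83, 2015.

K. Furmańczyk, J. Mielniczuk, W. Rejchel, and P. Teisseyre. Double logistic regression approach to biased positive-unlabeled data. *ECAI*, 2023.

Y. Gao, M. Xu, and M.-L. Zhang. Unbiased risk estimator to multi-labeled complementary label learning. *IJCAI*, 2023.

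Y. Gao, J.-Y. Zhu, M. Xu, and M.-L. Zhang. Multi-label learning with multiple complementary labels. *IEEE TPAMI*, 47, 2025.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9, 2015.

Identifiable learning from positive and unlabeled data via a block additive density ratio model. arXiv:2612.47769.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

M. Kato, T. Teshima, and J. Honda. Learning from positive and unlabeled data with a selection bias. *ICLR*, 2019.

M. Łazęcka, J. Mielniczuk, and P. Teisseyre. Estimating the class prior for positive and unlabelled data via logistic regression. *Advances in Data Analysis and Classification*, 15, 2021.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

S. Liu, C.-K. Yeh, X. Zhang, Q. Tian, and P. Li. Positive and unlabeled data: Model, estimation, inference, and classification. arXiv:2407.09735, 2024.

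D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

W. Wang, T. Ma, M.-K. Xie, G. Niu, and M. Sugiyama. Rethinking consistent multi-label classification under inexact supervision. *ICLR*, 2026.

## A Related Work

### A.1 Instance-Dependent Selection

Label by label, CMLL is positive-unlabeled learning under selection at random (Bekker et al., 2019). The closest identification results are the double-logistic theorems of Furmańczyk et al. (2023) and Anonymous (2027). Other routes assume order-preserving selection (Kato et al., 2019), exponential tilting (Liu et al., 2024), or a block additive density ratio (arXiv:2612.47769). Appendix D adapts the expansion into exponentials used for ID-CMLL. Step 3 of Appendix E is a quantitative form of the known fact that a scaled logistic curve determines its scale (see Łazęcka et al., 2021).

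### A.2 Kinks and Testing

Separating a kink from a smooth confounder is the principle of regression kink designs (Card et al., 2015), where the kink has a known location and the target is a local effect. Rolnick and Kording (2020) recover ReLU networks from their creases using queries to the network itself. Here the creases are unknown and are seen only through binary data distorted by an unknown function.

Estimation by pairwise tests between convex sets is due to Le Cam (1973) and Birgé (2006); see also Goldenshluger et al. (2015). The penalized min-max form of (2) follows Baraud et al. (2017). The lower bound uses the standard second-moment method (Ingster & Suslina, 2003).

## B Proof of Lemma 2.7

Take any finite hyperplane arrangement such that $f$ is affine on each chamber. We intersect all faces with $\Omega$ and discard the empty ones. Faces of codimension one are *facets*, and those of codimension two are *ridges*. The *jump* across a facet is the increase of the normal derivative on crossing it. A *crease* is a facet with nonzero jump.

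The creases bordering a ridge cut a small ball around a point of the ridge into sectors. On each sector $f$ is affine, and the affine functions on the two sides of a crease differ. So a ridge cannot border exactly one crease. If it borders exactly two, both lie in the hyperplane where the two affine functions agree, and their jumps are equal.

Suppose no ridge borders three or more creases. For each hyperplane $H=\{\nu_H=0\}$, with $|\nabla\nu_H|=1$, the facets in the convex set $H\cap\Omega$ are connected through ridges. They therefore share one jump $k_H$. The function $f-\sum_Hk_H\max(\nu_H,0)$ has no creases and is affine. Two hyperplanes with nonzero jumps cannot meet in $\Omega$, since some ridge would then border at least four creases. Hence $f$ is degenerate.

A non-degenerate network thus has a ridge with at least three sectors. At most one of them has angle at least $\pi$. Adjacent sectors cannot both carry constant functions, by continuity. We obtain:

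> **(★)** At some ridge, two adjacent sectors have angles less than $\pi$, and $f$ is non-constant on one of them.

Let $Q$ be the closure of that sector. Its two walls lie in non-parallel hyperplanes. Small balls centered on the walls complete an $r$-wedge for small $r$. The wedge can be placed inside an arbitrarily small ball. ∎

## C Proof of Theorem 2.3

Put $\Psi=\log F$ and $\tilde\Psi=\log\tilde F$, and use one arrangement for both networks. The function $\Psi(f)-\tilde\Psi(g)=\log\tilde e-\log e$ is $C^1$. If $f$ and $g$ have jumps $k$ and $\kappa$ across a facet, then

$$k\,\Psi'(f)=\kappa\,\tilde\Psi'(g)\quad\text{on that facet.}\tag{3}$$

In particular, $f$ and $g$ have the same creases.

**Identification of the link.** Take a ridge as in (★). On each crease bordering it, (3) reads $\Psi'(f)=c\,\tilde\Psi'(g)$ with $c=\kappa/k>0$. By continuity at the ridge, $c$ is the same for all these creases.

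An affine function that is constant on two non-parallel walls is constant. So one of these creases contains a segment along which $f$ strictly increases. On that segment $g=af+b$, and $a>0$ because $\Psi'$ and $\tilde\Psi'$ are strictly decreasing. Replace $g$ by $(g-b)/a$ and $\tilde F$ by $\tilde F(a\,\cdot+b)$. This preserves $\tilde F(g)$ and all hypotheses, and it rescales $c$.

Now $\Psi'=c\tilde\Psi'$ on an interval, hence on $\mathbb R$ by analyticity. Since $\tilde\Psi'$ is injective, $f=g$ on every crease bordering the ridge. Therefore $f=g$ on both sectors in (★). The jumps between these sectors then agree, so $c=1$. As $\Psi$ and $\tilde\Psi$ both vanish at $+\infty$, we get $F=\tilde F$.

**Continuation.** Suppose $F=\tilde F$ and $f=g$ on a chamber. On each of its facets, (3) gives $k=\kappa$, so $f=g$ on the adjacent chamber. Chambers are connected through facets, so $f=g$ on $\Omega$. It follows that $e=\tilde e$. ∎

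## D Proof of Theorem 2.4

**(a)** We first note that a non-constant product $(1+A_1\exp(b_1t))(1+A_2\exp(b_2t))$ with $A_i>0$ determines the multiset $\{(A_1,b_1),(A_2,b_2)\}$. Expand it into exponentials. If exponents of both signs occur, the two extreme terms give the pairs. Otherwise we may assume $0\le b_1\le b_2$ and $b_2>0$. The number of distinct exponents then distinguishes three cases.

- With four exponents, $0<b_1<b_2$, and the two middle terms give the pairs.
- With three, $b_1=b_2$, and the coefficients give $A_1+A_2$ and $A_1A_2$.
- With two, $b_1=0$, and the coefficients are $1+A_1$ and $(1+A_1)A_2$.

Now take any point on a crease of $f$. Along the normal line, write $f=a+b_\pm t$ and $g=a'+b'_\pm t$ for small $\pm t\ge0$, where $b_+\ne b_-$. Put $A=\exp(-a)$ and $A'=\exp(-a')$. Since $\sigma(f)/\sigma(g)$ is $C^5$, its two analytic branches agree to fifth order, so

$$(1+A\exp(-b_+t))(1+A'\exp(-b'_-t))-(1+A\exp(-b_-t))(1+A'\exp(-b'_+t))=O(t^6).$$

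The two terms equal to 1 cancel, leaving at most six exponentials. By the Vandermonde determinant, the left side vanishes identically. The products are non-constant because $b_+$ and $b_-$ are not both zero. Hence

$$\{(A,b_+),(A',b'_-)\}=\{(A,b_-),(A',b'_+)\}.$$

As $b_+\neq b_-$, this forces $A=A'$ and $b_\pm=b'_\pm$. This holds at every point of the crease, so $f=g$ on an adjacent chamber. The continuation step of Appendix C finishes the proof.

**(b)** Let $t=x_1-\frac12$, $f=3|t|-\log\frac54$ and $g=2|t|-\log5$. Then $\sigma(g)/\sigma(f)=\rho(|t|)$, where

$$\rho(t)=\frac{1+\frac54\exp(-3t)}{1+5\exp(-2t)}.$$

The numerator of $\rho(t)-\rho(-t)$ is $-\frac52(\sinh3t-4\sinh2t+5\sinh t)$. It is $O(t^5)$, because $3-8+5=27-32+5=0$. Thus $\rho(|t|)$ is $C^4$. Take $\tilde e=\frac12$ and $e=\frac12\rho(|t|)$.

**(c)** Take $g=f+1$, $e=\frac12$ and $\tilde e=\sigma(f)/(2\sigma(f+1))$. ∎

## E Proof of Theorem 2.8

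We begin with a quantitative version of the continuation step.

**Lemma E.1 (Continuation along a Segment).** *Let $u,v:[0,1]\to\mathbb R$ be continuous and piecewise affine, with at most $M$ pieces each, and with values and slopes bounded by $\Lambda$. Let $\|s\|_{C^\beta}\le\Lambda$ and $G=\psi(u)-\psi(v)-s$. Suppose that on some interval of length $c_0$, both $u$ and $v$ are affine and $|u-v|\le\omega$. Then*

$$\max_{[0,1]}\,(|s|+|s'|)\le C\Big[\omega+\Big(\int_0^1G^2\Big)^\theta\Big],\qquad C=C(M,\Lambda,\beta,c_0).$$

*Proof.* Let $h>0$ satisfy $\int G^2\le h^{2\beta+1}$. It suffices to prove the bound $C(\omega+h^{\beta-1})$. This is trivial for $h>c_0$, so assume $h\le c_0$.

The breakpoints of $u$ and $v$ divide $[0,1]$ into at most $2M$ intervals. Call such an interval $I$ *long* if $|I|\ge h$, and let $I^*$ be its closed $2Mh$-neighborhood in $[0,1]$. The interval in the hypothesis lies in a long interval $I_0$. The intervals that are not long have total length less than $2Mh$. So the sets $I^*$ cover $[0,1]$, and consecutive ones intersect.

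For long $I$, let $u_I,v_I$ be the affine extensions of $u|_I,v|_I$, and put $D_I=\psi(u_I)-\psi(v_I)$. Then $D_I-s$ has $C^\beta$ norm at most $C$ and equals $G$ on $I$.

Fix $t\in I^*$, and choose $J\subset I$ of length $h$ within distance $2Mh$ of $t$. The Taylor polynomial of $D_I-s$ at $t$, of degree $\lceil\beta\rceil-1$, is within $Ch^\beta$ of $G$ on $J$. Its root mean square on $J$ is therefore at most $Ch^\beta$. Rescale $J$ to unit length and use the equivalence of norms on polynomials of bounded degree. The value of the polynomial at $t$ is $O(h^\beta)$, and its derivative there is $O(h^{\beta-1})$. Hence

$$|D_I-s|+|D_I'-s'|\le Ch^{\beta-1}\quad\text{on }I^*.\tag{4}$$

Put $\delta=u_I-v_I$. Since $\psi'$ is bounded above and below on bounded sets, $|D_I|$ is comparable to $|\delta|$. Moreover,

$$D_I'=\psi'(v_I)\,\delta'+\big(\psi'(u_I)-\psi'(v_I)\big)u_I'.$$

So $|D_I|+|D_I'|$ is comparable to $|\delta|+|\delta'|$ at every point. Because $\delta$ is affine, the latter varies by a factor of at most two on $[0,1]$. With $N=|s|+|s'|$, (4) gives

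$$\max_{I^*}N\le C\big(\min_{I^*}N+h^{\beta-1}\big).$$

For $I=I_0$ we have $|\delta|+|\delta'|\le C\omega$, so $N\le C(\omega+h^{\beta-1})$ on $I_0^*$. Chaining through at most $2M$ long intervals proves the lemma. ∎

We now prove the theorem. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $d,\beta,R',m,r$. Put

$$G=\psi(f)-\psi(g)-s,\qquad\tau=\|G\|_2,\qquad\epsilon=\tau^{2\theta}.$$

Since $f$ and $g$ are bounded, we may assume that $\epsilon$ is below a small constant. Then $\tau\le\epsilon$.

For $z,z'\in\mathcal X$, let $\mathcal I(z,z')=\int_0^1G((1-t)z+tz')^2\,dt$. If $z,z'$ are independent and uniform on sets of volume at least $c$, then $(1-t)z+tz'$ has density at most $2^d/c$. Therefore

$$\mathbb E\,\mathcal I(z,z')\le C\tau^2.\tag{5}$$

**Step 1: Choosing segments.** A convex subset of $\mathcal X$ of volume $V$ contains a ball of radius $V/(2d)$, because its surface area is at most $2d$. The network $g$ has at most $2^m$ convex pieces. So every convex subset of $\mathcal X$ with volume at least $c$ contains a ball, of radius bounded below, on which $g$ is affine.

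Choose such a ball in $Q$, of radius $2r_0$, on which $g=\ell_0$. For $i=1,2$, shrink $B_i$ about its center to radius $r'=rr_0/(r_0+\sqrt d)$. In the part of the shrunken ball where $\nu_i\ge0$, choose such a ball on which $g=\ell_i$. Let $A_0,A_1,A_2$ be the closed balls with the same centers as these three and half their radii. Then $\nu_i\le-r_0$ on $A_0$, and $c\le\nu_i\le r'$ on $A_i$.

A segment from $z\in A_0$ to $z'\in A_i$ crosses $H_i$ at a point $x$ with $|x-z'|\le\sqrt d\,r'/r_0$. Thus $x\in B_i$. It follows that $f=f_0$ on $[z,x]$ and $f=f_i:=f_0+k_i\nu_i$ on $[x,z']$. Both parts have length at least $c$, and the unit direction $\xi$ of the segment satisfies $\partial_\xi\nu_i\ge c$.

By (5) and Markov's inequality, there is $z\in A_0$ such that $\mathcal I(z,z')\le C\tau^2$ for at least half of the points $z'\in A_i$. Let $E_i\subset H_i$ be the compact set of the corresponding crossing points. The cone with apex $z$ over $E_i$ contains half of $A_i$. Its intersection with $\mathcal X$ has volume at most $C|E_i|$, where $|E_i|$ is the $(d-1)$-dimensional measure. Hence $|E_i|\ge c$.

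In particular, $E_i$ fits in no thin slab of $H_i$. The oscillation of an affine function over $E_i$ is therefore at least $c$ times the norm of its gradient along $H_i$. This gives:

> **(†)** An affine function that is $O(\epsilon)$ on $E_i$ equals a multiple of $\nu_i$ plus an affine function with $O(\epsilon)$ coefficients.

**Step 2: The approximate jump relation.** Fix $x\in E_i$ and its segment. Apply Lemma E.1 on $[z,x]$ with $u=\ell_0$, $v=g$, $\omega=0$, and the smooth function $s+\psi(\ell_0)-\psi(f_0)$. The residual in the lemma is exactly $G$. Apply it likewise on $[x,z']$ with $\ell_i$ and $f_i$. Subtracting the two smooth functions shows that

$$\Phi=\psi(\ell_i)-\psi(\ell_0)-\psi(f_i)+\psi(f_0)$$

satisfies $|\Phi(x)|+|\partial_\xi\Phi(x)|\le C\epsilon$.

Since $f_i=f_0$ on $H_i$, we get $\ell_i-\ell_0=O(\epsilon)$ on $E_i$. By (†), $\ell_i-\ell_0=\kappa_i\nu_i$ up to $O(\epsilon)$ coefficients. Hence

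$$\partial_\xi\Phi(x)=\big[\kappa_i\psi'(\ell_0(x))-k_i\psi'(f_0(x))\big]\,\partial_\xi\nu_i+O(\epsilon).$$

The bracket is therefore $O(\epsilon)$. Use $\psi'(t)=1/(1+\exp t)$ and put $\lambda_i=\kappa_i/k_i-1$. Then

$$\exp\ell_0=\lambda_i+(1+\lambda_i)\exp f_0+O(\epsilon)\quad\text{on }E_i.\tag{6}$$

In particular, $1+\lambda_i=(1+\exp\ell_0)/(1+\exp f_0)+O(\epsilon)$ lies in $[c,C]$.

**Step 3: Recovering one affine piece.** Let $b_i$ be the norm of the gradient of $f_0$ along $H_i$. We claim that

$$|\lambda_i|\,b_i^2\le C\epsilon.\tag{7}$$

Assume $b_i>0$. By Fubini's theorem, some line in $H_i$ parallel to this gradient contains three points of $E_i$ at mutual distances at least $c$. On this line, $V=\lambda_i+(1+\lambda_i)\exp f_0$ is monotone. By (6), it lies in $[c,C]$ at the two outer points, and hence between them.

At the three points, $\log V=\ell_0+O(\epsilon)$. The second divided difference of $\log V$ is thus $O(\epsilon)$, and so is its second derivative at some intermediate point. But

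$$(\log V)''=\lambda_i(1+\lambda_i)\,b_i^2\,\exp(f_0)/V^2,$$

which proves (7).

The sine of the angle between lines satisfies the triangle inequality, so $b_1+b_2\ge r|\nabla f_0|\ge r^2$. Say $b_1\ge r^2/2$. Then $\lambda_1=O(\epsilon)$, and (6) gives $\ell_0-f_0=O(\epsilon)$ on $E_1$. By (†), $\ell_0-f_0=\mu\nu_1$ up to $O(\epsilon)$ coefficients, where $|\mu|\le C$. For $i=2$, (6) now becomes

$$\exp(\mu\nu_1)-1=\lambda_2\big(1+\exp(-f_0)\big)+O(\epsilon)\quad\text{on }E_2.$$

Evaluating at one point gives $|\lambda_2|\le C(|\mu|+\epsilon)$. The gradient of $\nu_1$ along $H_2$ has norm at least $r$, so $\nu_1$ oscillates by at least $c$ on $E_2$. Comparing the oscillations of the two sides gives $|\mu|\le C(|\lambda_2|b_2+\epsilon)$. Together with (7),

$$\mu^2\le C\big(|\lambda_2|\cdot|\lambda_2|b_2^2+\epsilon^2\big)\le C\epsilon\,(|\mu|+\epsilon).$$

Hence $|\mu|\le C\epsilon$, and $|\ell_0-f_0|\le C\epsilon$ on $\mathcal X$.

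**Step 4: Propagation.** Take $z\in A_0$ and $x\in\mathcal X$, and parametrize $[z,x]$ by $[0,1]$. For parameters up to $r_0/\sqrt d$, we have $f=f_0$ and $g=\ell_0$. Lemma E.1 with $u=f$, $v=g$ and $\omega=C\epsilon$ gives

$$|s(x)|\le C\big(\epsilon+\mathcal I(z,x)^\theta\big).$$

Square this and average over $z$ and $x$. Since $2\theta<1$, Jensen's inequality and (5) give $\|s\|_2\le C\epsilon$. Finally,

$$\|f-g\|_2\le C\|\psi(f)-\psi(g)\|_2\le C(\|s\|_2+\tau)\le C\epsilon.\qquad∎$$

## F Proofs of Theorem 2.9 and Corollary 2.11

**A basic inequality.** Let $f^\circ\in\mathcal N_m$ be within $1/n$ of $f$. With $\zeta$ as in Corollary 2.11(a), some $v\in\mathcal K_{f^\circ}$ satisfies $\|v-u^*\|_2\le\zeta':=\zeta+R/n$.

Fix a candidate $g\in\mathcal N_{m'}$. Let $u\in\mathcal K_{f^\circ}$ and $u'\in\mathcal K_g$ be the chosen closest pair, and put $\phi=u-u'$ and $\Delta=\|\phi\|_2$. Convexity of $\mathcal K_{f^\circ}$ gives $\langle\phi,v-u\rangle\ge0$. Thus

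$$\mathbb E\,T(f^\circ,g)=\big\langle\phi,\,u^*-\tfrac12(u+u')\big\rangle\ge\tfrac12\Delta^2-\Delta\zeta'\ge\tfrac38\Delta^2-2\zeta'^2.$$

The random part of $T(f^\circ,g)$ is the mean of the variables $\bar y_i\phi(x_i)/p_0(x_i)$. They are bounded by $R^2$ and have second moment at most $R^3\Delta^2$. By Bernstein's inequality, with probability at least $1-\exp(-t)$, this mean falls below its expectation by at most

$$\sqrt{2R^3\Delta^2t/n}+R^2t/n\le\Delta^2/8+5R^3t/n.$$

Take $t=3a_{m'}\log n$. The failure probabilities over all candidates sum to at most $\sum_{m'\ge1}n^{-2m'}\le1/n$. Outside the failure event, every candidate satisfies

$$T(f^\circ,g)\ge\tfrac14\Delta(f^\circ,g)^2-2\zeta'^2-\tfrac12\operatorname{pen}(g).\tag{8}$$

By (8) and antisymmetry, the objective in (2) at $f^\circ$ is at most $\operatorname{pen}(f^\circ)+2\zeta'^2$. At $\hat f$ it is at least $\operatorname{pen}(\hat f)+T(f^\circ,\hat f)-\operatorname{pen}(f^\circ)$. Using (8) again,

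$$\tfrac14\Delta(f^\circ,\hat f)^2+\tfrac12\operatorname{pen}(\hat f)\le2\operatorname{pen}(f^\circ)+4\zeta'^2.\tag{9}$$

**Theorem 2.9.** Here $\zeta=0$, so the right side of (9) is at most $3\operatorname{pen}(f^\circ)$. If $\hat f\in\mathcal N_{\hat m}$, then $\hat m\le a_{\hat m}\le6a_m$. Thus $f,\hat f\in\mathcal F_{6a_m}$. By (9), there are also $w_1,w_2\in\mathcal W$ with

$$\|\sigma(f)w_1-\sigma(\hat f)w_2\|_2^2\le C\log n/n.$$

Both products are bounded away from zero, so the same bound holds for their logarithms, with a larger $C$. The function $s=\log w_2-\log w_1$ has bounded $C^\beta$ norm. Theorem 2.8 gives $\|\hat f-f\|_2\le C\varepsilon_n$.

The logistic loss has second derivative at most $1/4$. So the excess risk of one label is at most $R\|\hat f-f\|_2^2/8$. A union bound over labels completes the proof. ∎

**Corollary 2.11.** In (a), $\hat f\in\mathcal F_m$ by construction. Inequality (9) and Theorem 2.8 then apply as above.

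In (b), the enlarged class is bounded and convex. It is closed in $L^2$, because a convergent sequence has a subsequence that converges on almost every slice. Closest pairs therefore exist by weak compactness, and (9) is unchanged. The slices of $f$ and $\hat f$ are planar networks in $\mathcal F_{6da_m}$. Apply Theorem 2.8 to each slice, with $G=\psi(f)-\psi(\hat f)-s$. Jensen's inequality gives

$$\|\hat f-f\|_2^2\le C\int\|G(\cdot,x'')\|_2^{4\theta}\,dx''\le C\|G\|_2^{4\theta}\le C\varepsilon_n^2.\qquad∎$$

## G Proof of Theorem 2.10

Constants may depend on $f,e,d,\beta,R$, but not on $n$ or on the small number $c_1\in(0,1]$ chosen below. Any other labels are generated independently given $x$, in the same way under all hypotheses. Put

$$h=(\log n/n)^{1/(2\beta+1)},\qquad t=c_1h^{\beta-1}=c_1\varepsilon_n.$$

**The alternatives.** By Appendix B, we can choose a wedge of $f$ and a ball $B\subset\Omega$ disjoint from it on which $f$ is affine. Let $x_0$ be the center of $B$. Let $\varphi(x)=\max(0,\rho-\|x-x_0\|_1)$, with $\rho\le1$ so small that its support lies in the interior of $B$. This function uses $2d+1$ ReLU units and is locally affine off finitely many hyperplanes.

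Choose a unit vector $v$ parallel to none of these hyperplanes, and put $\varphi_a(x)=\varphi(x-av)$. Let $U_a\subset\mathcal X$ be the set of points within distance $h$ of the hyperplanes of $\varphi_a$. Let $a$ range over a grid of spacing $C_1h$ in $[0,a_0]$. The grid has $N\ge c/h$ points.

Take $a_0$ small and $C_1$ large. Then every $\varphi_a$ is supported in $B$. For $a\ne b$ and large $n$, parallel hyperplanes of $\varphi_a$ and $\varphi_b$ are more than $2h$ apart. The remaining pairs cross at fixed angles. Hence

$$|U_a|\le Ch,\qquad|U_a\cap U_b|\le Ch^2\quad(a\ne b).\tag{10}$$

The networks $f$ and $g_a=f+t\varphi_a$ lie in one class $\mathcal F_m$ and share the chosen wedge. They satisfy $\|g_a-f\|_\infty\le\varepsilon_n$ and $\|\sigma(g_a)-\sigma(f)\|_2\ge ct$.

**The compensating propensities.** The function $D_a=\psi(f)-\psi(g_a)$ is supported in $B$. It is bounded by $Ct$ and is $Ct$-Lipschitz. Off the hyperplanes of $\varphi_a$, its second derivatives are at most $Ct$.

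Let $s_a$ be the convolution of $D_a$ with a smooth even probability density, rescaled to be supported in the ball of radius $h$. Its derivatives of order $k\ge1$ are $O(th^{1-k})$. Hence $\|s_a\|_{C^\beta}\le Cth^{1-\beta}=Cc_1$. For small $c_1$, the function $e_a=e\exp(s_a)$ therefore lies in $\mathcal W$ and is less than 1.

Let $q=\sigma(f)e$ and $q_a=\sigma(g_a)e_a$. Then $\log q_a-\log q=s_a-D_a$. This difference is $O(th)$ everywhere. Outside $U_a$ it is $O(th^2)$, because the kernel is even. By (10),

$$\int(q_a-q)^2\le Ct^2h^3,\qquad\int|q_a-q|\,|q_b-q|\le Ct^2h^4\quad(a\ne b).$$

**Indistinguishability.** Let $Z_a$ be the likelihood ratio of the sample under $(g_a,e_a)$ against $(f,e)$. Under $(f,e)$,

$$\mathbb E\,Z_aZ_b=\Big(1+\int\frac{(q_a-q)(q_b-q)}{q(1-q)}\,p\Big)^n.$$

The function $q$ is bounded away from 0 and 1, and $nt^2h^3=c_1^2\log n$. Therefore

$$\mathbb E\Big(\frac1N\sum_aZ_a-1\Big)^2\le\frac{n^{Cc_1^2}}{N}+\exp(Ch\log n)-1.$$

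The right side tends to zero once $Cc_1^2<1/(2\beta+1)$. So the total variation distance between the law under $(f,e)$ and the uniform mixture of the alternatives tends to zero.

Given an estimator, consider the test that rejects $(f,e)$ when $\|\hat\eta-(1-\sigma(f))\|_2\ge ct/2$. Its two error probabilities sum to at least $1-o(1)$. Whenever the test errs, the estimator is at distance at least $ct/2$ from the true posterior. For large $n$, this has probability at least $1/3$ under $(f,e)$ or under some $(g_a,e_a)$. ∎
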